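# Log-rank tests of independence with oracle power against weak effects under unknown censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests of independence between right-censored survival times and covariates, when censoring depends on the covariates in an unknown way. Let $\pi$ be any prior on log hazard ratios bounded by $\eta\ge 1/n$, and suppose that $\delta=(\eta\log n)^{1/5}$ is small. We construct a randomised Wild Bootstrap test whose size is $\alpha+O(\delta)$, uniformly over all covariate, censoring and continuous survival distributions. Up to $O(\delta/\alpha)$, its $\pi$-average power is at least that of an oracle who knows the covariate and censoring distributions and the pooled hazard, and who sees a fraction $1-\delta$ of the subjects. The constants are absolute: no smoothness, dimension, entropy or positivity condition is needed.

We also show that every test available to this oracle is matched, with the same error and at all such alternatives simultaneously, by a test of level $\alpha$ under every null law, even when censoring reacts to earlier failures. This second test uses the oracle's knowledge to obtain its power, which we prove is unavoidable. We also prove that the first result fails for fixed $\eta$.

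## 1 Introduction

In a survival study many lifetimes are known only to exceed a censoring time, and the censoring times often depend on the covariates. Independence between lifetime and covariates is then a very large null hypothesis. It leaves the covariate distribution, the censoring mechanism and the common hazard unspecified, and it is not invariant under permutations of the covariates.

Several omnibus tests address this hypothesis [12, 17, 18]. The kernel log-rank test of Fernández, Gretton, Rindt and Sejdinovic [12] combines the score tests for log hazard ratios $\omega(t,x)$ in a reproducing kernel Hilbert space, and calibrates the result by a Wild Bootstrap. Its authors observe that the optimality of a log-rank test concerns one weight function at a time. They also stress that their level guarantee is pointwise, and not uniform in the null distribution. These remarks lead to one question. Given an arbitrary weighting of the functions $\omega$, can a test be valid under every censoring mechanism and still be as powerful as if the mechanism were known?

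We answer this question positively for weak effects, meaning $\|\omega\|_\infty\le\eta$ with $\eta\log n\to0$, when the test is allowed a vanishing fraction of additional subjects. The benchmark is the Neyman–Pearson test of an oracle for whom the null hypothesis is simple. Theorem 4.1 shows that a Wild Bootstrap of the integrated Cox partial likelihood attains this benchmark for every prior on such effects and every unknown design. The alternatives need not be contiguous to the null, and the statistic need not have a limit distribution. Theorem 5.1 shows that, at any one design, the whole power function of any oracle test on these effects can be matched by a test that is valid under outcome-dependent censoring.

The closest results are the following.

- Exponential average tests have optimal weighted average power against contiguous alternatives for a finite-dimensional tested parameter. This holds in parametric models [2] and, under regularity conditions, in semiparametric ones [20]. The efficiency of partial likelihood for a finite-dimensional parameter goes back to [11].
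- Arfè, Alexander and Trippa [3] obtain exact average-power optimality by permuting a marginal likelihood. Their null hypothesis requires censoring to be unrelated to treatment.
- Partial likelihood ratios and their mixtures are test martingales [10, 21]. Those works reject at the threshold $1/\alpha$, and establish optimality in growth rate rather than in power.
- Multiplier bootstraps for counting processes are justified through weak convergence at a fixed law [12, 13, 16]. High-dimensional bounds such as those of [8] depend on the number of statistics that are combined. Our bounds have no such dependence.

Our proofs use Lindeberg's replacement method [7], and the principle that weak observations act only through their Fisher information [15]. We control the replacement error by averaging over an erasure probability, an idea borrowed from the area theorem of coding theory [5]. Section 5 also uses the replication of a payoff by a nonnegative martingale [14, 19].

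Section 2 fixes notation, and Section 3 defines the alternatives, the oracle and the statistic. Sections 4 and 5 contain the main theorems, and Section 6 gives three negative results. All proofs are in the appendices.

## 2 Notation

**Survival analysis notation.** Subject $i\in[n]$ has a survival time $Z_i$, a censoring time $C_i\in[0,\infty]$ and a covariate $X_i$ in a measurable space $\mathcal X$. We observe $X_i$, $T_i=\min\{Z_i,C_i\}$ and $\Delta_i=\mathbf 1\{Z_i\le C_i\}$. Unless stated otherwise, subjects are independent and $Z_i\perp C_i\mid X_i$.

The *design* $\mu=(\mu_1,\dots,\mu_n)$ lists the laws of the pairs $(X_i,C_i)$. These laws are arbitrary: they may differ between subjects and may be point masses. The letter $\Lambda$ denotes the cumulative hazard of a continuous distribution on $(0,\infty)$. Given $(\mu,\Lambda)$, let $\mathbb P_0$ be the law under which each $Z_i$ has cumulative hazard $\Lambda$ whatever the value of $X_i$. The null hypothesis $\mathcal P_0$ consists of all these laws.

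**Counting processes notation.** Put $N_i(t)=\Delta_i\mathbf 1\{T_i\le t\}$, $Y_i(t)=\mathbf 1\{T_i\ge t\}$ and $M_i=N_i-\int Y_i\,d\Lambda$. Their sums over $i$ are $N$, $Y$ and $M$. The filtration $(\mathcal F_t)$ records all covariates, and the failures and censorings observed by time $t$. We set $0/0=0$.

A test is a measurable function with values in $[0,1]$. The letter $c$ denotes an absolute constant, which may change between occurrences, and $a\lesssim b$ means $a\le cb$. Let $\Omega_\eta$ be the set of measurable functions $\omega:\mathbb R_+\times\mathcal X\to[-\eta,\eta]$. A *prior* on $\Omega_\eta$ is the law of a jointly measurable random function in this set.

**Assumption 2.1.** We have $n\ge3$, $\eta\ge1/n$ and $\delta:=(\eta\log n)^{1/5}\le\delta_0$, where $\delta_0$ is a sufficiently small absolute constant.

## 3 Construction of the test

**Alternatives.** We index an alternative by its design, its log hazard ratio and its *pooled hazard* $\sum_i\mathbb E\,dN_i/\sum_i\mathbb EY_i$. The pooled hazard is the target of the Nelson–Aalen estimator.

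Fix $(\mu,\Lambda)$ and $\omega\in\Omega_\eta$. Under $\mathbb P_\omega$ the design is $\mu$, and the hazard of $Z_i$ given $X_i=x$ is $e^{\omega(t,x)}d\Lambda(t)/\rho(t)$. To specify $\rho$, write

$$
g(t,x)=\frac{e^{\omega(t,x)}}{\rho(t)}-1,\qquad w(t,x)=\exp\Big\{-\int_0^tg(s,x)\,d\Lambda(s)\Big\},\qquad h=wg .
$$

Thus $w$ is the ratio of the conditional survival function to $e^{-\Lambda}$. The pooled hazard equals $d\Lambda$ when

$$
\rho(t)=\frac{\sum_i\mathbb E[\mathbf 1\{C_i\ge t\}\,w(t,X_i)\,e^{\omega(t,X_i)}]}{\sum_i\mathbb E[\mathbf 1\{C_i\ge t\}\,w(t,X_i)]}, \tag{1}
$$

where we take $\rho(t)=1$ if the denominator vanishes.

**Proposition 3.1.** For every $\eta>0$ and $\omega\in\Omega_\eta$, Equation (1) has a unique solution on $\{t:\Lambda(t)<\infty\}$ with values in $[e^{-\eta},e^\eta]$. It is jointly measurable in $(\omega,t)$.

This parametrisation loses no generality. Any model with hazard $e^{\omega}d\Lambda_1$ is of this form, with $d\Lambda=\rho\,d\Lambda_1$. For i.i.d. subjects with $C\perp X$, the law $\mathbb P_0$ is obtained from $\mathbb P_\omega$ by making $Z$ and $X$ independent while keeping their marginals.

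**The oracle.** To *thin* the sample at rate $p$ is to keep each subject independently with probability $p$, and to censor the others at time $0$. The identities of the kept subjects are known. Thinning does not alter (1) for $t>0$. Given $(\mu,\Lambda)$ and a prior $\pi$, the power envelope is

$$
\beta_p(\alpha,\pi)=\sup\Big\{\int\mathbb E_\omega\varphi\,d\pi(\omega):\ \varphi\text{ is a test of the $p$-thinned sample and }\mathbb E_0\varphi\le\alpha\Big\}.
$$

The constraint involves the single law $\mathbb P_0$, so these tests may use $\mu$ and $\Lambda$ freely. If $\mu$ consists of point masses, they even know the censoring times of the subjects who failed. The envelope is nondecreasing in $p$. Multiplying a test by a constant shows that

$$
\beta_p(\alpha-\epsilon,\pi)\ge\beta_p(\alpha,\pi)-\epsilon/\alpha,\qquad 0\le\epsilon<\alpha. \tag{2}
$$

Our benchmark is $\beta_{1-\delta}$. For i.i.d. subjects, Chebyshev's inequality shows that it is at least the oracle's power with $\lfloor(1-2\delta)n\rfloor$ subjects, minus $\delta$.

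**The statistic.** Let $t_1<t_2<\cdots$ be the failure times, let $i_k$ be the subject who fails at $t_k$, and put $y_k=Y(t_k)$. The partial likelihood ratio [9] and its average are

$$
\mathrm{PL}(\omega)=\prod_k\frac{e^{\omega(t_k,X_{i_k})}}{y_k^{-1}\sum_jY_j(t_k)e^{\omega(t_k,X_j)}},\qquad \widehat R=\int\mathrm{PL}(\omega)\,d\pi(\omega).
$$

**Recovering the kernel log-rank statistic.** The derivative of $\log\mathrm{PL}(\theta f)$ at $\theta=0$ is $n\mathrm{LR}_n(f)$, where $\mathrm{LR}_n$ is the weighted log-rank statistic of [12]. Let $f$ be a bounded centred random function with covariance kernel $\mathfrak K$. Then the mean of $\mathrm{LR}_n(f)^2$ over $f$ is the kernel log-rank statistic $\Psi_n^2$. If $\pi$ is the law of $\theta f$, then for fixed data

$$
\widehat R=1+\tfrac12\theta^2\Big(n^2\Psi_n^2-\sum_kv_k\Big)+O(\theta^3),
$$

where $v_k$ is the prior mean of the variance of $f(t_k,\cdot)$ over the risk set. So $\Psi_n^2$ appears in the leading nonconstant term of $\widehat R$.

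## 4 Wild Bootstrap

Since $dw=-h\,d\Lambda$, the likelihood ratio of one subject is exactly linear in that subject's martingale:

$$
\{1+g(T_i,X_i)\}^{\Delta_i}\,w(T_i,X_i)=1+\int h(t,X_i)\,dM_i(t). \tag{3}
$$

We replace $dM_i$ by $W_i\,dN_i$ inside each factor (3), where the $W_i$ are independent Rademacher variables. We estimate $h$ by an empirical version of (1). Starting from $\widehat w_1\equiv1$, define

$$
\widehat\rho_k=\frac{\sum_jY_j(t_k)\widehat w_k(X_j)e^{\omega(t_k,X_j)}}{\sum_jY_j(t_k)\widehat w_k(X_j)},\qquad
\widehat g_k(x)=\frac{e^{\omega(t_k,x)}}{\widehat\rho_k}-1,\qquad
\widehat w_{k+1}=\widehat w_k\,e^{-\widehat g_k/y_k}.
$$

Put $\widehat\zeta_{i_k}(\omega)=\widehat w_k(X_{i_k})\widehat g_k(X_{i_k})$, and put $\widehat\zeta_i=0$ for censored subjects. The bootstrap statistic is

$$
\widehat R^W=\int\prod_{i=1}^n\{1+W_i\widehat\zeta_i(\omega)\}\,d\pi(\omega).
$$

**Algorithm 1.** Let $G$ and $G'$ be independent averages of four independent uniform variables on $[-1,1]$.

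1. Draw $p$ uniformly from $[1-\delta,1]$, and thin the sample at rate $p$.
2. On the thinned sample, compute $\widehat S=\log(1+\widehat R)+\delta G$.
3. Return the p-value $\widehat P=\mathbb P_{W,G'}\{\log(1+\widehat R^W)+\delta G'\ge\widehat S\}$, with $\widehat R^W$ computed on the same sample.

The algorithm uses neither $\mu$ nor $\Lambda$. Our first main result gives its level and its power.

**Theorem 4.1.** Under Assumption 2.1, for every prior $\pi$ on $\Omega_\eta$, every $(\mu,\Lambda)$ and every $\alpha\in(0,1)$,

$$
\big|\mathbb P_0(\widehat P\le\alpha)-\alpha\big|\le c\,\delta \tag{4}
$$

and

$$
\int\mathbb P_\omega(\widehat P\le\alpha)\,d\pi(\omega)\ \ge\ \beta_{1-\delta}(\alpha,\pi)-c\,\delta/\alpha. \tag{5}
$$

Replace $\alpha$ by $\alpha-c\delta$, and never reject if this number is not positive. By (2), we obtain a finite-sample level.

**Corollary 4.2.** Under Assumption 2.1, there is a test depending only on $(n,\eta,\pi,\alpha)$ that has level at most $\alpha$ on all of $\mathcal P_0$. For every $(\mu,\Lambda)$, its average power is at least $\beta_{1-\delta}(\alpha,\pi)-c\delta/\alpha$.

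Designs may be point masses, so (4) holds conditionally on all covariates and censoring times. It therefore remains true if the pairs $(X_i,C_i)$ are dependent across subjects but jointly independent of the survival times. It also remains true if $\pi$ is chosen after looking at the covariates.

**Example 4.3.** We have $\delta\to0$ for each of the following priors.

- Uniformly bounded random functions scaled by $n^{-1/2}$.
- The signed bump functions used in minimax lower bounds, of height $n^{-2s/(4s+d+1)}$, for any smoothness $s>0$ and any dimension $d$.
- Cox models in which one of $d$ bounded covariates has a coefficient of order $\sqrt{(\log d)/n}$, provided that $\log d=o(n/\log^2n)$.

Reserving a prior mass of $1/n$ changes the average power of any test by at most $1/n$. That mass suffices to retain the omnibus property of [12].

**Corollary 4.4.** Let the subjects be i.i.d. from a fixed law with $X\in\mathbb R^d$, where $Z$ and $C$ are finite and continuous given $X$. Suppose that, for almost all $x$, $\mathbb P(C>t\mid X=x)=0$ implies $\mathbb P(Z>t\mid X=x)=0$. Let $(f_j)$ enumerate the indicators of rational rectangles in $\mathbb R_+\times\mathbb R^d$ and their negatives. Suppose that $\delta\to0$, that $n\eta/\log n\to\infty$, and that $\pi$ gives mass at least $2^{-j}/n$ to $\eta f_j$ for each $j$. If $Z$ and $X$ are dependent, then $\widehat P\to0$ in probability.

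**Computational time.** For a prior with $m$ atoms, $\widehat R$ and all the $\widehat\zeta_i$ require $O(mn^2)$ operations. Each bootstrap draw then requires $O(mn)$. With at least $\delta^{-3}$ draws, the Monte Carlo error in $\widehat P$ exceeds $\delta$ with probability at most $\delta/4$. Theorem 4.1 then holds for the Monte Carlo p-value, with a larger constant.

## 5 Outcome-dependent censoring

A trial may stop after a given number of failures, or after an interim analysis. Let $\mathcal P_0^{\rm ad}$ consist of all laws of the observed data, with finite $T_i$ and distinct positive failure times, under which the processes $N_i-\int Y_i\,d\Lambda'$ are $(\mathcal F_t)$-martingales for some common continuous $\Lambda'$. This is the null hypothesis under independent censoring in the counting process sense [1]. It contains $\mathcal P_0$, and it is closed under further censoring at stopping times.

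Our second main result concerns entire power functions, and involves no prior.

**Theorem 5.1.** Let Assumption 2.1 hold, and fix $(\mu,\Lambda)$ and $\alpha\in(0,1)$. Let $\varphi$ be any test of the $(1-\delta)$-thinned sample with $\mathbb E_0\varphi\le\alpha$. Then there is a test $\phi$, which may depend on $\varphi$, $\mu$ and $\Lambda$, such that

$$
\sup_{\mathbb P\in\mathcal P_0^{\rm ad}}\mathbb E_{\mathbb P}\,\phi\le\alpha
\qquad\text{and}\qquad
\mathbb E_\omega\phi\ge\mathbb E_\omega\varphi-c\,\delta/\alpha\quad\text{for every }\omega\in\Omega_\eta .
$$

The test $\varphi$ may have size one at other null laws. It could, for instance, be a kernel log-rank test with a data-selected kernel, calibrated by simulation from $\mathbb P_0$.

Taking infima gives a minimax statement for every class $\mathcal A\subseteq\Omega_\eta$. At a given $(\mu,\Lambda)$, the oracle's maximin power over $\mathcal A$ is attained, up to $c\delta/\alpha$, by a test that is valid on all of $\mathcal P_0^{\rm ad}$.

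## 6 Negative results

We first confirm that the pointwise level guarantee of [12] cannot be made uniform for the test defined there.

**Proposition 6.1.** Let $\mathfrak K((t,x),(t',x'))=K_T(t,t')K_X(x,x')$, with $K_T>0$ and $K_X(0,\cdot)\ne K_X(1,\cdot)$. There is a sequence of i.i.d. null laws under which the Wild Bootstrap test of [12], at any fixed level, rejects with probability tending to one.

The next two results concern the restrictions in our theorems. In both, $\pi$ is a point mass, and "the envelope" is $\beta_{p_n}(\alpha,\pi)$ for an arbitrary sequence $p_n\to1$.

**Proposition 6.2.** Fix $\eta\in(0,1]$ and $\alpha\in(0,1/4]$. There are $\Lambda$, $\omega\in\Omega_\eta$ and, for each $n$, two designs with the following property. Every test of level $\alpha$ on $\mathcal P_0$ falls short of the envelope by at least $\alpha\eta/10-o(1)$ at one of the two designs.

**Proposition 6.3.** Fix $\alpha\in(0,1)$. Let the $X_i$ be independent uniform signs, $\Lambda(t)=t$ and $\omega(t,x)=x/\sqrt n$. No sequence of tests of level $\alpha$ on $\mathcal P_0^{\rm ad}$ comes within $o(1)$ of the envelope at both of the designs $C_i\equiv1$ and $C_i\equiv2$.

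## 7 Conclusions

Against weak effects with a given pooled hazard, ignorance of the design and of that hazard costs a vanishing fraction of the sample and a vanishing amount of average power, whatever the prior. At a given design, validity under outcome-dependent censoring is equally cheap. Proposition 6.3 shows that no single test has both properties.

We do not claim that one test is maximin at all designs simultaneously, or that the exponent $1/5$ and the logarithm in $\delta$ are sharp. The bounds decay slowly, and we have not assessed the procedure numerically.

## A Preliminary results

**Counting processes [1].** Under $\mathbb P_0$, stochastic integrals against different $M_i$ are orthogonal. For predictable square-integrable $H$ and $H'$,

$$
\mathbb E_0\Big[\int H\,dM_i\int H'dM_i\Big]=\mathbb E_0\int HH'Y_i\,d\Lambda=\mathbb E_0\int HH'\,dN_i. \tag{6}
$$

For bounded predictable $H_1,\dots,H_n$, put $\bar H=\sum_iY_iH_i/Y$ and

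$$
J(t)=\sum_i\int_0^t(H_i-\bar H)\,dN_i. \tag{7}
$$

Since $\sum_iY_i(H_i-\bar H)=0$, the process $J$ is a bounded martingale under every law in $\mathcal P_0^{\rm ad}$. The running partial likelihood ratio, minus one, has the form (7). Hence $\mathrm{PL}(\omega)$ and $\widehat R$ have mean one under each such law.

**Inequalities [6].** We use Bernstein's inequality, Hoeffding's lemma and the following two bounds.

- *Pinsker:* probability densities satisfy $\|f-f'\|_1^2\le2\,\mathrm{KL}(f,f')$.
- *Efron–Stein:* if $F$ is a function of independent variables and $F_{-i}$ does not depend on the $i$th, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_{-i})^2$.

## B Auxiliary results

Assumption 2.1 is in force in this section, and the proofs are in Appendix D. We have $|g|,|\widehat g_k|\le3\eta$. Choose $t_*$ with $\Lambda(t_*)=4\log n$. For $t\le t_*$ we have $1/2\le w\le2$ and $|h|\le6\eta$. Since $\sum_k1/y_k\le1+\log n$, we also have $1/2\le\widehat w_k\le2$ and $|\widehat\zeta_i|\le6\eta$. Define

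$$
\xi_i(\omega)=\int_0^{t_*}h(t,X_i)\,dM_i(t),\qquad \zeta_i(\omega)=\int_0^{t_*}h(t,X_i)\,dN_i(t).
$$

Both are bounded by $b:=30\delta^5\le1/2$. By (6),

$$
\mathbb E_0\xi_i(\omega)=0,\qquad \mathbb E_0[\xi_i(\omega)\xi_i(\omega')]=\mathbb E_0[\zeta_i(\omega)\zeta_i(\omega')]. \tag{8}
$$

Let $\widetilde L_\omega$ be the likelihood ratio of $\mathbb P_\omega$ to $\mathbb P_0$ on the observed data. By (3), $L_\omega=\prod_i(1+\xi_i(\omega))$ is the likelihood ratio of the data censored at $t_*$. Put $Q_\omega(t)=\sum_iY_i(t)g(t,X_i)$. Equation (1) says that

$$
\mathbb E_\omega Q_\omega(t)=\sum_i\mathbb E_0[Y_i(t)h(t,X_i)]=0. \tag{9}
$$

**Lemma B.1.** For every design and every $\omega\in\Omega_\eta$,

$$
\mathbb E_\omega\int\frac{Q_\omega^2}{Y}\,d\Lambda\lesssim\eta^2\log n,\qquad
\mathbb E_0|\mathrm{PL}(\omega)-\widetilde L_\omega|+\mathbb E_0|L_\omega-\widetilde L_\omega|\lesssim\delta^5.
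$$

**Lemma B.2.** For every design and every $\omega\in\Omega_\eta$,

$$
\mathbb E_0\Big|\prod_i(1+W_i\widehat\zeta_i)-\prod_i(1+W_i\zeta_i)\Big|\lesssim\delta^5.
$$

These lemmas apply to thinned designs, which have the same $g$, $w$ and $h$. On the $p$-thinned sample, let

$$
\widetilde R=\int\widetilde L_\omega\,d\pi,\qquad R=\int L_\omega\,d\pi,\qquad R^W=\int\prod_i(1+W_i\zeta_i)\,d\pi .
$$

By Fubini's theorem, for every $p$,

$$
\mathbb E_0|\widetilde R-R|+\mathbb E_0|\widehat R-R|+\mathbb E_0|\widehat R^W-R^W|\lesssim\delta^5. \tag{10}
$$

No supremum over $\omega$ is needed here, which is why the complexity of the prior does not enter.

**Smoothing.** Let $\Gamma$ be the distribution function of $G$. It has three bounded derivatives. Put $\psi_q(r)=\Gamma(\{q-\log(1+r)\}/\delta)$. For $k=1,2,3$, $r\ge0$ and $|z|\le1/2$,

$$
|\psi_q^{(k)}(r)|\lesssim\delta^{-k}(1+r)^{-k},\qquad |\partial_z^k\,\psi_q(r(1+z))|\lesssim\delta^{-k}\min(1,r). \tag{11}
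$$

Both $\min(1,r)$ and its square are at most $\sqrt r$. Let $S=\log(1+R)+\delta G$, and let $F_p$ be its null distribution function given $p$. Put $F^W(q)=\mathbb E_W\psi_q(R^W)$.

**Interpolation.** Start from the unthinned sample under $\mathbb P_0$. Independently for each $i$, let $\chi_i$ be the function $\xi_i$, $W_i\zeta_i$ or $0$, with probabilities $u$, $v$ and $1-u-v$. Put $R^{u,v}=\int\prod_i(1+\chi_i)\,d\pi$. Given $p$, the variables $R$ and $R^W$ have the laws of $R^{p,0}$ and $R^{0,p}$.

Let $R_i$ be the same integral without its $i$th factor. Let $\bar\xi_i$ and $\bar\zeta_i$ be the means of $\xi_i$ and $\zeta_i$ under the probability measure $R_i^{-1}\prod_{j\ne i}(1+\chi_j)\,d\pi$. This measure is independent of subject $i$. By (8), given the other subjects, $\bar\xi_i$ and $W_i\bar\zeta_i$ are centred and have equal variances. Both are bounded by $b$. Define

$$
I(u,v)=\sum_i\mathbb E_0\big[\sqrt{R_i}\,\bar\xi_i^{\,2}\big]=\sum_i\mathbb E_0\big[\sqrt{R_i}\,\bar\zeta_i^{\,2}\big].
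$$

**Lemma B.3.** We have $\int_0^{1-v}I(u,v)\,du\le16$ and $\int_0^{1-u}I(u,v)\,dv\le16$.

**Lemma B.4.** Let $p$ be uniform on $[1-\delta,1]$. Then $\sup_q|F^W(q)-F_p(q)|\le e(p)+\Xi$, where $e\ge0$ is a deterministic function with $\mathbb E\,e(p)\lesssim\delta$, and $\Xi\ge0$ satisfies $\mathbb E_0\Xi\lesssim\delta^2$.

**Lemma B.5.** Fix $p\ge1-\delta$ and $q$ with $F_p(q)=1-\alpha$. Then

$$
\mathbb E_0[R\,\mathbf 1\{S<q\}]\le1-\beta_{1-\delta}(\alpha,\pi)+c\delta/\alpha.
$$

**Lemma B.6.** There is a $p\in[1-\delta,1]$ with the following property. For any $q$, let $V=1-\psi_q(R)$. Then there is a process $J$ of the form (7), computed on the $p$-thinned sample, such that

$$
\mathbb E_0\{V-\mathbb E_0V-J(\infty)\}^2\lesssim\delta^5.
$$

Each integrand $H_i(t)$ is a measurable function of $t$ and the data observed before $t$. It is defined for all possible data, and $|H_i|\lesssim\delta^4$.

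## C Main proofs

### C.1 Proof of Proposition 3.1

The right side of (1) defines a map $\mathcal B$ from the measurable functions with values in $[e^{-\eta},e^\eta]$ to themselves. Changing $\rho$ to $\rho'$ changes $\log w(t,x)$ by at most $e^{3\eta}\int_0^t|\rho-\rho'|\,d\Lambda$, uniformly in $x$. A weighted mean of $e^\omega$ is Lipschitz in the supremum norm of the log weights. Hence

$$
|\mathcal B\rho-\mathcal B\rho'|(t)\le c_\eta\int_0^t|\rho-\rho'|\,d\Lambda
$$

for a constant $c_\eta$ depending only on $\eta$. After $k$ iterations the difference is at most $e^\eta\{c_\eta\Lambda(t)\}^k/k!$. The Picard iterates therefore converge to a unique fixed point. Each iterate is jointly measurable, and so is the limit. ∎

### C.2 Proof of Theorem 4.1

Put $P^\circ=1-F_p(S)$. Under $\mathbb P_0$, and given $p$, this variable is uniform on $[0,1]$. We have $\widehat P=1-\mathbb E_W\psi_{\widehat S}(\widehat R^W)$. Both $\psi_q$ and $F_p$ are $c/\delta$-Lipschitz, so

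$$
|\widehat P-P^\circ|\le\frac c\delta\,\mathbb E_W|\widehat R^W-R^W|+\sup_q|F^W(q)-F_p(q)|+\frac c\delta\,|\widehat R-R|.
$$

By (10) and Lemma B.4, this is at most $e(p)+\Xi'$, where $\Xi'\ge0$ and $\mathbb E_0\Xi'\lesssim\delta^2$.

Let $\widehat\phi=\mathbf 1\{\widehat P\le\alpha\}$ and $\phi^\circ=\mathbf 1\{P^\circ\le\alpha\}$. These tests differ only if $\Xi'>\delta$ or $|P^\circ-\alpha|\le e(p)+\delta$. Therefore

$$
\mathbb P_0(\widehat\phi\ne\phi^\circ)\le\mathbb E_0\Xi'/\delta+2\,\mathbb E\,e(p)+2\delta\lesssim\delta. \tag{12}
$$

This proves (4).

For the power, note that $\mathbb E_W\widehat R^W=1$. Markov's inequality gives, for all data,

$$
\widehat P\le 2e^{2\delta}/(1+\widehat R). \tag{13}
$$

So $\widehat R\le c/\alpha$ whenever the test accepts. This lets us use (12) without any contiguity. By (10),

$$
\begin{aligned}
\int\mathbb E_\omega(1-\widehat\phi)\,d\pi=\mathbb E_0[\widetilde R(1-\widehat\phi)]
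&\le\mathbb E_0[\widehat R(1-\widehat\phi)]+c\delta^5\\
&\le\mathbb E_0[\widehat R(1-\phi^\circ)]+\frac c\alpha\,\mathbb P_0(\widehat\phi\ne\phi^\circ)+c\delta^5\\
&\le\mathbb E_0[R(1-\phi^\circ)]+c\delta/\alpha .
\end{aligned}
$$

Given $p$, we have $1-\phi^\circ=\mathbf 1\{S<q\}$, where $q$ is the smallest solution of $F_p(q)=1-\alpha$. Lemma B.5 now gives (5). ∎

### C.3 Proof of Corollary 4.4

Under the stated assumptions, Theorem 3.1 and Proposition 3.3 of [12] give a nonzero finite signed measure $\nu$ such that $\mathrm{LR}_n(f)\to\int f\,d\nu$ in probability for each bounded measurable $f$. Choose $j$ with $\int f_j\,d\nu>0$.

The $m$ kept subjects are i.i.d., and $m/n\to1$ in probability. Hoeffding's lemma, applied in each risk set, gives

$$
\log\mathrm{PL}(\eta f_j)\ge m\eta\,\mathrm{LR}_m(f_j)-m\eta^2/2 .
$$

Hence $\widehat R\ge2^{-j}n^{-1}\mathrm{PL}(\eta f_j)\to\infty$ in probability, and (13) completes the proof. ∎

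### C.4 Proof of Theorem 5.1

We may assume that $\delta\le\alpha/6$, since otherwise $\phi=0$ works with $c\ge6$.

*Step 1: one prior.* Fix a prior $\pi$ and put $\alpha'=\alpha-3\delta$. Take $p$ from Lemma B.6, and choose $q$ with $\mathbb E_0V=\alpha'$. The jumps of $J$ are at most $c\delta^4\le\delta$. Let $\sigma$ be the first time at which $\alpha'+J<-\delta$, with $\sigma=\infty$ if there is none. Define

$$
E=\alpha'+2\delta+J(\sigma),\qquad \phi_\pi=\min\{1,\,E+\delta\widehat R\}.
$$

Then $E\ge0$. By Appendix A, $E+\delta\widehat R$ has mean $\alpha$ under every law in $\mathcal P_0^{\rm ad}$. So $\phi_\pi$ has level $\alpha$ on that class.

Under $\mathbb P_0$, apply Doob's inequality to the martingale $\mathbb E_0[V\mid\mathcal F_t]-\alpha'-J(t)$. By Lemma B.6, it stays in $[-\delta,\delta]$ outside an event of probability at most $c\delta^3$. Outside that event $\sigma=\infty$ and $\phi_\pi\ge V$, because $0\le V\le1$. Moreover, $\phi_\pi<1$ always implies $\widehat R<1/\delta$. Therefore

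$$
\mathbb E_0[\widehat R(1-\phi_\pi)]\le\mathbb E_0[\widehat R(1-V)]+c\delta^2.
$$

We have $\mathbb E_0[R(1-V)]=\mathbb E_0[R\mathbf 1\{S<q\}]$. Combining (10), Lemma B.5 at level $\alpha'$, and (2) gives

$$
\int\mathbb E_\omega\phi_\pi\,d\pi\ \ge\ \beta_{1-\delta}(\alpha,\pi)-c_1\delta/\alpha\ \ge\ \int\mathbb E_\omega\varphi\,d\pi-c_1\delta/\alpha \tag{14}
$$

for an absolute constant $c_1$. Averaging over the thinning makes $\phi_\pi$ a test of the original data, with the same level and power.

*Step 2: all alternatives.* Let $\mathcal T\subset L^2(\mathbb P_0)$ consist of the equivalence classes that contain a test of level $\alpha$ on $\mathcal P_0^{\rm ad}$. This set is bounded and convex. It is also closed. Indeed, a convergent sequence has an almost surely convergent subsequence, and by Fatou's lemma the pointwise lower limit of that subsequence has level $\alpha$ under every null law.

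Thus $\mathcal T$ is weakly compact. The maps $\phi\mapsto\mathbb E_\omega\phi=\mathbb E_0[\widetilde L_\omega\phi]$ are weakly continuous on $\mathcal T$, because tests are uniformly bounded. Let

$$
\mathcal T_\omega=\{\phi\in\mathcal T:\ \mathbb E_\omega\phi\ge\mathbb E_\omega\varphi-c_1\delta/\alpha\}.
$$

Suppose that finitely many of these closed sets had empty intersection. The compact convex set of the corresponding power vectors would then be disjoint from a translated nonnegative orthant. Strict separation would give a finitely supported prior for which every test in $\mathcal T$ violates (14). This contradicts Step 1. By compactness, $\bigcap_{\omega\in\Omega_\eta}\mathcal T_\omega$ is nonempty. ∎

### C.5 Proofs of Section 6

**Proposition 6.1.** Let $X$, $Z$ and $C$ be independent. Take $X$ Bernoulli with mean $n^{-2/3}$, $Z$ standard exponential, and $C$ uniform on $[n^{-1/2},2n^{-1/2}]$. With probability tending to one, some subject has $X=1$ and no such subject fails. The number $m$ of failures before time $n^{-1/2}$ tends to infinity in probability.

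On this event, let $s_k$ be the fraction of the $k$th risk set with $X=1$. The bootstrap statistic of [12] is then

$$
(\Psi_n^W)^2=n^{-2}\,\|K_X(0,\cdot)-K_X(1,\cdot)\|^2\sum_{k,l}W_{i_k}W_{i_l}\,s_ks_l\,K_T(t_k,t_l).
$$

The observed statistic $\Psi_n^2$ is obtained by taking all signs positive. Every coefficient is nonnegative, and $s_1,\dots,s_m>0$. So $(\Psi_n^W)^2<\Psi_n^2$ unless the first $m$ signs agree, which has probability $2^{1-m}$. The bootstrap p-value therefore tends to zero. ∎

**Proposition 6.2.** Let $\Lambda$ correspond to the uniform law on $(0,1)$. Let $X_1=1$, and let $X_i=0$ and $C_i=\infty$ for $i>1$. The two designs are $C_1=\alpha$ and $C_1=2\alpha$.

Put $\theta=\eta/5$. On $(0,2\alpha]$, let $\omega(t,1)$ be the log hazard ratio of a law with density $1+\theta$ on $(0,\alpha]$ and $1+2\theta$ on $(\alpha,2\alpha]$. Set $\omega=0$ elsewhere. Then

$$
0\le\omega\le\log\frac{1+2\theta}{1-3\theta/2}\le\eta .
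$$

Equation (1) gives $\rho=1+O(1/n)$ on $(0,2\alpha]$, and $\rho=1$ afterwards. The law obtained by setting $\rho=1$ is at Kullback–Leibler divergence $O(1/n)$ from $\mathbb P_\omega$, so we may use it instead. Its likelihood ratio is $1+\theta$ or $1+2\theta$ if subject 1 fails in the respective interval, and is at most one if subject 1 is censored. The two envelopes therefore tend to $\alpha(1+\theta)$ and $\alpha(1+2\theta)$.

On $\{Z_1\le\alpha\}$ the two designs produce the same data. So for any level-$\alpha$ test $\phi$, the number $a=\mathbb E_0[\phi\mathbf 1\{Z_1\le\alpha\}]$ is the same for both. The two powers are at most $\alpha+\theta a$ and $\alpha+\theta a+2\theta(\alpha-a)$, up to $o(1)$. The two shortfalls thus sum to at least $\theta\alpha-o(1)$. ∎

**Proposition 6.3.** We use the repeated-testing argument of [4]. Couple the two designs through the same $(X_i,Z_i)$. On $[0,2]$ we have $\rho=1+O(1/n)$. Under the null, the log likelihood ratio for $C_i\equiv j$ is therefore

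$$
\lambda_j=n^{-1/2}\sum_iX_iM_i(j)-v_j/2+o_p(1),\qquad v_j=1-e^{-j}.
$$

The pair $(\lambda_1,\lambda_2)$ is asymptotically normal, with correlation $\sqrt{v_1/v_2}<1$. Thinning at a rate tending to one does not change these limits. Let $A_j=\{\lambda_j>k_j\}$ have limiting null probability $\alpha$.

Suppose that a test attains both envelopes, and let $\phi_j$ be its value under design $j$. Then $\mathbb E_0[(\mathbf 1_{A_j}-\phi_j)(e^{\lambda_j}-e^{k_j})]\to0$. The integrand is nonnegative and $\lambda_j$ has a continuous limit law, so $\mathbb E_0|\phi_j-\mathbf 1_{A_j}|\to0$.

Now censor everyone at time 1 if $A_1$ occurs, and at time 2 otherwise. The resulting law belongs to $\mathcal P_0^{\rm ad}$. Under it the rejection probability tends to $\lim\mathbb P_0(A_1\cup A_2)>\alpha$, a contradiction. ∎

## D Proofs of auxiliary results

### D.1 Proof of Lemma B.1

Fix $t$, and put $m=\mathbb E_\omega Y(t)\le ne^{-\Lambda(t)/2}$. By (9) and independence, $\mathbb E_\omega Q_\omega^2\le9\eta^2m$. We also have $Q_\omega^2/Y\le9\eta^2Y$, and Chebyshev's inequality gives $\mathbb P_\omega(Y<m/2)\le4/m$. Splitting according to whether $Y\ge m/2$ yields

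$$
\mathbb E_\omega[Q_\omega^2/Y]\le36\eta^2\min(1,m).
$$

Integration against $d\Lambda$ proves the first claim.

Put $\bar r=1+Q_\omega/Y$. Then

$$
\log\{\widetilde L_\omega/\mathrm{PL}(\omega)\}=\int\log\bar r\,dN-\int(\bar r-1)Y\,d\Lambda .
$$

Under $\mathbb P_\omega$ the compensator of $N$ is $\int\bar rY\,d\Lambda$. Since $r\log r-r+1\le(r-1)^2$,

$$
\mathbb E_\omega\log\frac{\widetilde L_\omega}{\mathrm{PL}(\omega)}\le\mathbb E_\omega\int\frac{Q_\omega^2}{Y}\,d\Lambda\lesssim\eta^2\log n .
$$

Both $\widetilde L_\omega$ and $\mathrm{PL}(\omega)$ are probability densities relative to $\mathbb P_0$. Pinsker's inequality bounds their $L^1$ distance by $c\eta\sqrt{\log n}\lesssim\delta^5$.

Finally, $L_\omega=\widetilde L_\omega$ on $\{\max_iT_i\le t_*\}$, and both have mean one. Hence

$$
\mathbb E_0|L_\omega-\widetilde L_\omega|\le2\,\mathbb P_\omega(\max_iT_i>t_*)\le2/n\le2\delta^5. \qquad∎
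$$

### D.2 Proof of Lemma B.2

We first show that, with $\mathbb P_0$-probability at least $1-c/n$, all $T_i\le t_*$ and, for all $k$ and $j$,

$$
\Big|\sum_iY_i(t_k)h(t_k,X_i)\Big|\lesssim\eta\sqrt{y_k\log n},\qquad
\Big|\int_{(0,t_k)}g(t,X_j)\frac{dM(t)}{Y(t)}\Big|\lesssim\frac{\eta\log n}{\sqrt{y_k}}. \tag{15}
$$

The condition on the $T_i$ fails with probability at most $n^{-3}$.

*First bound.* Condition on the data of one subject who fails at a time $t\le t_*$. Let $m'$ be the expected number of other subjects at risk at $t$. By (9), their contribution to the sum has mean at most $6\eta$ in absolute value. Its variance is at most $36\eta^2m'$.

Apply Bernstein's inequality to this sum and to $Y(t)$. Outside probability $cn^{-2}$, the sum is at most $c\eta(\sqrt{m'\log n}+\log n)$ in absolute value, and $m'\le2Y(t)+c\log n$. This gives the bound when $Y(t)\ge\log n$. Otherwise the trivial bound $6\eta Y(t)$ suffices. Now take a union bound over subjects.

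*Second bound.* Fix $j,y\in[n]$, and consider the martingale

$$
A(t)=\int_0^t\mathbf 1\{Y(s)\ge y\}\,g(s,X_j)\,\frac{dM(s)}{Y(s)}.
$$

Its jumps are at most $3\eta/y$, and their squares sum to at most $18\eta^2/y$. Take $\theta=\pm\sqrt y/(6\eta)$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the stochastic exponential of $\theta A$ is at least $e^{\theta A-1/2}$.

The maximal inequality for nonnegative supermartingales then gives $\sup|A|\lesssim\eta\log n/\sqrt y$ outside probability $2n^{-3}$. A union bound over $(j,y)$, used with $y=y_k$, proves (15).

*The recursion.* On this event, define

$$
u_k=\max_j\big|\log\widehat w_k(X_j)-\log w(t_k,X_j)\big|,\qquad d_k=|\widehat\rho_k/\rho(t_k)-1|.
$$

We have $|\widehat g_k-g(t_k,\cdot)|\le2d_k$. The second bound in (15) therefore gives

$$
u_k\le2\sum_{l<k}\frac{d_l}{y_l}+\frac{c\eta\log n}{\sqrt{y_k}}.
$$

Next, $\widehat\rho_k/\rho(t_k)-1$ is the $\widehat w_k$-weighted mean of $g(t_k,\cdot)$ over the risk set. Also $|\widehat w_k(X_j)-w(t_k,X_j)|\le2u_k$. The first bound in (15) therefore gives

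$$
d_k\le c\eta\sqrt{\log n/y_k}+12\eta u_k.
$$

Let $U=\max_k\sqrt{y_k}\,u_k$ and $D=\max_k\sqrt{y_k}\,d_k$. The $y_k$ are strictly decreasing integers, so $\sum_{l<k}y_l^{-3/2}\le2y_k^{-1/2}$. Thus

$$
U\le4D+c\eta\log n,\qquad D\le c\eta\sqrt{\log n}+12\eta U.
$$

By Assumption 2.1, $D\lesssim\eta\sqrt{\log n}$ and $U\lesssim\eta\log n$. It follows that

$$
|\widehat\zeta_{i_k}-\zeta_{i_k}|\le6\eta u_k+4d_k\lesssim\eta\sqrt{\log n/y_k},\qquad\text{so}\qquad\sum_i(\widehat\zeta_i-\zeta_i)^2\lesssim\eta^2\log^2n=\delta^{10}.
$$

Given the data, the two products in the lemma are densities of independent biased signs. Their Kullback–Leibler divergence is at most $\sum_i(\widehat\zeta_i-\zeta_i)^2/(1-\zeta_i^2)$. By Pinsker's inequality, their $L^1$ distance is at most $c\delta^5$ on our event. It is at most 2 on the complement, which has probability at most $c/n\le c\delta^5$. ∎

### D.3 Proof of Lemma B.3

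For any continuous $f$, the expectation $\mathbb E_0f(R^{u,v})$ is a polynomial in $(u,v)$, and

$$
\partial_u\,\mathbb E_0f(R^{u,v})=\sum_i\mathbb E_0\big[f(R_i(1+\bar\xi_i))-f(R_i)\big]. \tag{16}
$$

The same formula holds for $\partial_v$, with $W_i\bar\zeta_i$ in place of $\bar\xi_i$.

Take $f(r)=\sqrt r$, and use $\sqrt{1+z}\le1+z/2-z^2/16$ for $|z|\le1/2$. Both partial derivatives of $\mathbb E_0\sqrt{R^{u,v}}$ are then at most $-I(u,v)/16$. Since $\mathbb E_0R^{u,v}=1$, this function takes values in $[0,1]$. Integrating in either variable proves the lemma. ∎

### D.4 Proof of Lemma B.4

Take $f=\psi_q$ in (16), and expand to third order. The terms of order one and two agree for the two partial derivatives. By (11),

$$
\big|(\partial_u-\partial_v)\,\mathbb E_0\psi_q(R^{u,v})\big|\lesssim b\,\delta^{-3}I(u,v).
$$

Put $\bar F_p(q)=\mathbb E_0[F^W(q)\mid p]$. Integrating along the segment $u+v=p$ gives

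$$
\sup_q|F_p(q)-\bar F_p(q)|\le e_0(p):=c\,b\,\delta^{-3}\int_0^pI(p-v,v)\,dv .
$$

The density of $p$ is at most $1/\delta$. Lemma B.3 therefore yields

$$
\mathbb E\,e_0(p)\lesssim b\,\delta^{-4}\iint_{u+v\le1}I(u,v)\,du\,dv\lesssim\delta .
$$

It remains to control the fluctuation of $F^W$. Fix $p$ and $q$, and let $F^W_{-i}(q)$ be $F^W(q)$ computed without subject $i$. The linear term in $W_i$ averages to zero. So (11) and Jensen's inequality give

$$
\{F^W(q)-F^W_{-i}(q)\}^2\lesssim\delta^{-4}\,\mathbb E_W\big[\min(1,R_i)^2\,\bar\zeta_i^{\,4}\big]\le b^2\delta^{-4}\,\mathbb E_W\big[\sqrt{R_i}\,\bar\zeta_i^{\,2}\big].
$$

By the Efron–Stein inequality, $\operatorname{Var}(F^W(q)\mid p)\lesssim b^2\delta^{-4}I(0,p)$.

Let $m=\lceil1/\delta\rceil$, and choose $q_j$ with $\bar F_p(q_j)=j/m$ for $0<j<m$. Put $\Xi=\max_j|F^W(q_j)-\bar F_p(q_j)|$. By monotonicity, $\sup_q|F^W(q)-\bar F_p(q)|\le\delta+\Xi$. By Lemma B.3,

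$$
\mathbb E_0\Xi^2\lesssim m\,b^2\delta^{-4}\cdot\delta^{-1}\lesssim\delta^4 .
$$

The lemma follows with $e=e_0+\delta$. ∎

### D.5 Proof of Lemma B.5

Let $\phi^\circ=\mathbf 1\{S\ge q\}$ and $\gamma=\max\{e^q-1,0\}$. Since $\mathbb E_0e^S\le2e^\delta$, Markov's inequality gives $1+\gamma\lesssim1/\alpha$. Whenever $|R-\gamma|>(1+\gamma)(e^\delta-1)$, we have $\phi^\circ=\mathbf 1\{R>\gamma\}$.

So for any test $\varphi$ of the $p$-thinned sample with $\mathbb E_0\varphi\le\alpha$,

$$
\mathbb E_0[(\varphi-\phi^\circ)R]\le\mathbb E_0[(\varphi-\phi^\circ)(R-\gamma)]\le(1+\gamma)(e^\delta-1)\lesssim\delta/\alpha .
$$

By (10), $\mathbb E_0[\varphi R]$ is within $c\delta^5$ of the average power of $\varphi$. Take the supremum over $\varphi$, and use $\mathbb E_0R=1$ and $\beta_p\ge\beta_{1-\delta}$. ∎

### D.6 Proof of Lemma B.6

By Lemma B.3, choose $p\in[1-\delta,1]$ with $I(p,0)\le16/\delta$. All variables below are computed on the $p$-thinned sample, so that $\sum_i\mathbb E_0[\sqrt{R_i}\,\bar\xi_i^{\,2}]\le16/\delta$. Norms are in $L^2(\mathbb P_0)$.

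Write $\psi=1-\psi_q$. For each $i$, decompose

$$
V=\psi(R_i)+A_i+U_i,\qquad A_i=R_i\psi'(R_i)\,\bar\xi_i .
$$

By (11), the Taylor remainders satisfy

$$
\sum_i\|U_i\|^2\lesssim b^2\delta^{-4}\cdot\delta^{-1}\lesssim\delta^5. \tag{17}
$$

*Step 1: the integrands.* For a bounded function $U$ of the data, let $U^{i,t}$ be its value when the record of subject $i$ is changed to a failure at time $t$. On $\{Y_i(t)=1\}$, put

$$
H_i^U(t)=\mathbb E_0[U^{i,t}-U\mid\mathcal F_{t-}].
$$

We compute this expectation by drawing the outcome of each subject $j$ at risk from its $\mathbb P_0$-law given $X_j$ and $T_j\ge t$. If the conditioning event has probability zero, we censor that subject at $t$. This gives a predictable version that is defined for all possible data.

By independence, $M_i$ remains a martingale when all other subjects are revealed at time zero. In that filtration $U^{i,t}$ is predictable. Hence, for bounded $(\mathcal F_t)$-predictable $\Theta$,

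$$
\mathbb E_0\Big[U\int\Theta\,dM_i\Big]=\mathbb E_0\int\Theta\,(U^{i,t}-U)\,Y_i\,d\Lambda=\mathbb E_0\int\Theta\,H_i^U\,Y_i\,d\Lambda .
$$

So $\int H_i^U\,dM_i$ is the orthogonal projection of $U$ on the space $\mathcal S_i$ of square-integrable stochastic integrals against $M_i$. In particular,

$$
\mathbb E_0\int(H_i^U)^2\,Y_i\,d\Lambda\le\|U\|^2. \tag{18}
$$

We take $H_i=H_i^V$ in (7). By (11), $|H_i|\lesssim b/\delta\lesssim\delta^4$. Put $J_0=\sum_i\int H_i\,dM_i$.

*Step 2: covariates and censoring contribute little.* The space $L^2(\mathbb P_0)$ is the tensor product of the $L^2$ spaces of the individual subjects. Let $\Pi_i$ act on the $i$th factor, as the orthogonal projection on the variables $a_0+\int a(t,X_i)\,dM_i(t)$ with $a_0$ constant.

These projections commute, and $\psi(R_i)+A_i$ lies in the range of $\Pi_i$. Hence

$$
\Big\|V-\prod_i\Pi_iV\Big\|^2\le\sum_i\|V-\Pi_iV\|^2\le\sum_i\|U_i\|^2.
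$$

The range of $\prod_i\Pi_i$ is the closed span of the constants and of the products $\prod_{i\in B}\int a_i(t,X_i)\,dM_i$, for nonempty $B\subseteq[n]$. The $M_i$ have no common jumps, so integration by parts places each such product in $\bigoplus_i\mathcal S_i$. Now $\mathbb E_0V+J_0$ is the projection of $V$ on $\mathbb R\oplus\bigoplus_i\mathcal S_i$. By (17),

$$
\|V-\mathbb E_0V-J_0\|^2\lesssim\delta^5. \tag{19}
$$

*Step 3: the pooled failure process contributes little.* We have $J_0-J(\infty)=\int\bar H\,dM$. By (6),

$$
\|J_0-J(\infty)\|^2=\mathbb E_0\int\frac1Y\Big(\sum_iY_iH_i\Big)^2d\Lambda. \tag{20}
$$

Since $\psi(R_i)$ does not involve subject $i$, we have $H_i=H_i^{A_i}+H_i^{U_i}$.

The term $H_i^{A_i}(t)$ vanishes for $t>t_*$. For $t\le t_*$, condition on $X_i$, on $T_i\ge t$ and on all other subjects. Then $\xi_i^{i,t}-\xi_i$ has mean $h(t,X_i)$, and $1+\xi_i$ has mean $w(t,X_i)$. Since $h=wg$,

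$$
H_i^{A_i}(t)=\mathbb E_0\Big[\psi'(R_i)\int L_\omega\,g(t,X_i)\,d\pi(\omega)\ \Big|\ \mathcal F_{t-}\Big].
$$

Let $H_i^*$ be the same expression with $\psi'(R)$ in place of $\psi'(R_i)$, and let it be zero after $t_*$. By (11), this replacement changes the expression inside the conditional expectation by at most $c\eta\delta^{-2}\min(1,R_i)|\bar\xi_i|$. Together with (17) and (18), this gives

$$
\sum_i\mathbb E_0\int(H_i-H_i^*)^2\,Y_i\,d\Lambda\lesssim\delta^5+\eta^2\delta^{-5}\Lambda(t_*)\lesssim\delta^5 .
$$

By the Cauchy–Schwarz inequality, the differences $H_i-H_i^*$ contribute at most $c\delta^5$ to (20).

For the remaining terms, when $t\le t_*$,

$$
\sum_iY_iH_i^*=\mathbb E_0\Big[\psi'(R)\int L_\omega Q_\omega(t)\,d\pi\ \Big|\ \mathcal F_{t-}\Big].
$$

We have $(\int L_\omega Q_\omega\,d\pi)^2\le R\int L_\omega Q_\omega^2\,d\pi$, and $R\psi'(R)^2\lesssim\delta^{-2}$ by (11). By Jensen's inequality and Lemma B.1, these terms contribute at most

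$$
c\,\delta^{-2}\int\Big(\mathbb E_\omega\int_0^{t_*}\frac{Q_\omega^2}{Y}\,d\Lambda\Big)d\pi(\omega)\lesssim\delta^{-2}\eta^2\log n\le\delta^8 .
$$

So (20) is at most $c\delta^5$. Combining this with (19) proves the lemma. ∎
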